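\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pode}{\textsf{PODE}}
\newcommand{\code}{\textsf{CODE}}
\allowdisplaybreaks

\title{Instance-Optimal and Interpretable Linear Bandits\\ at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm should earn high reward and also tell its user how far its recommendations can be trusted. We determine the cost of doing both in linear bandits, for every model parameter and every horizon $n$, when action sets are drawn independently from a known distribution. The cost is governed by one convex program, a \textbf{P}enalized \textbf{O}ptimal \textbf{DE}sign. Our algorithm \pode{} solves this program with estimated gaps. On every instance, its regret plus certified model error is within a factor $O(\log n)$ of that of \emph{any} algorithm with equally reliable certificates, even one built for that instance, up to a start-up cost that does not depend on the parameter. The factor is independent of the dimension, the gaps, and the number of action sets. The same program gives a local lower bound for algorithms without certificates. It therefore determines the minimax regret of every action set distribution, up to logarithmic factors and the start-up cost. For a fixed action set with an intercept, we show that the program never exceeds $40$ times the Graves--Lai constant. Thus the asymptotically optimal regret is attainable at every horizon, up to logarithmic factors, with no burn-in that is polynomial in the inverse gap.
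\end{abstract}

\section{Introduction}

In a \emph{linear bandit}, a learner repeatedly chooses among $K$ actions whose mean rewards are linear in an unknown parameter $\theta\in\R^d$. Its worst-case regret is well understood \citep{abbasi,chu,jin}. A clinician or a platform, however, faces one particular problem, and wants to know whether any other method could have done much better on it.

This user also wants evidence for the decisions being made. \citet{mzk} call an algorithm efficient and interpretable when it has low regret and estimates the near-optimal actions well. Their algorithm \code{} plays the most uncertain action that may still be optimal. They prove a worst-case regret bound of $\tilde O(d\sqrt n)$ and evaluate its model error in linear bandits experimentally. We ask for the strongest guarantee that their goal admits:
\begin{quote}
\emph{Can one algorithm be nearly as efficient and interpretable as every other, on every instance and at every horizon?}
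\end{quote}
Two facts make this difficult.
\begin{itemize}
\item The cheapest information may come from actions that are known to be sub-optimal. Optimistic algorithms avoid them and can be arbitrarily far from optimal \citep{ls}. \code{} excludes them by construction.
\item Which information is cheap depends on $\theta$. A competitor built for $\theta$ only has to verify its guess, while a general algorithm has to discover the right experiment.
\end{itemize}

Asymptotically optimal algorithms give a partial answer \citep{ls,hao,tirinzoni,kirschner,wf}. They match the lower bound $c^*(\theta)\log n$ of \citet{gl} as $n\to\infty$. But
\begin{enumerate}
\item their guarantees are either purely asymptotic or have further terms, typically polynomial in $d$ and the inverse of the smallest gap, which can dominate for exponentially many rounds; and
\item with many possible action sets the smallest gap is minute, so that the limit says little about realistic horizons.
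\end{enumerate}

We answer the question affirmatively when the action sets are drawn i.i.d.\ from a known distribution. All of our results are expressed through one quantity $\Phi_n(\theta)$, defined in \eqref{eq:phi}.
\begin{itemize}
\item \textbf{Instance optimality.} We propose \pode{} and show that it is $O(\log n)$-competitive with every interpretable algorithm at every $\theta$, up to an additive start-up cost (Theorem~\ref{thm:main}). This holds for every objective that weights model error at least as heavily as regret.
\item \textbf{A lower bound for all algorithms.} Giving up interpretability does not allow one to beat $\Phi$ by more than logarithmic factors on average over a Gaussian perturbation of $\theta$ (Theorem~\ref{thm:all}). Hence $\sup_\theta\Phi_n(\theta)$ characterizes the minimax regret of every action set distribution (Corollary~\ref{cor:minimax}).
\item \textbf{The asymptotic rate in finite time.} For a fixed action set with an intercept, $\Phi_n(\theta)\le40c^*(\theta)$ for all $n$. This gives regret $O((c^*(\theta)+d)\log(Kn)\log(2/\Delta_{\min}))$ at every horizon (Theorem~\ref{thm:fixed}).
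\end{itemize}

Section~\ref{sec:model} gives the model. Section~\ref{sec:alg} presents the algorithm, the metric, and earlier work. Section~\ref{sec:fixed} treats fixed action sets, Section~\ref{sec:changing} treats changing ones, and Section~\ref{sec:conc} concludes. The appendix completes all proofs.

\section{Problem Formulation}\label{sec:model}

We write $\|x\|_M=\sqrt{x^\top Mx}$ and use $c,C>0$ for universal constants that may change between lines. Let $n,K\ge2$. Let $P$ be a known distribution over nonempty subsets of $\R^d$ with at most $K$ elements, whose union spans $\R^d$. We take $P$ to have finite support. The size of the support does not appear in our bounds.

In round $t$ the learner sees an independent draw $\cA_t\sim P$, takes $A_t\in\cA_t$, and observes $Y_t=\ip{A_t}{\theta}+\eta_t$, with independent noise $\eta_t\sim N(0,1)$. The gap of $a\in\cA$ is $\Delta_\theta(a)=\max_{b\in\cA}\ip{b-a}{\theta}$, where we suppress the dependence on $\cA$. The regret is
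\[
R_n(\theta)=\E_\theta\sum_{t=1}^n\Delta_\theta(A_t).
\]
We state performance bounds on the unit ball $\Theta$ of the seminorm $\|\theta\|_P=\E_{\cA\sim P}\max_{a\in\cA}\Delta_\theta(a)$. It contains every $\theta$ whose gaps are at most one.

A \emph{design} $\pi$ assigns to each action set a distribution over its actions. With $\cA\sim P$ and $A\sim\pi(\cdot\mid\cA)$, let
\[
V(\pi)=\E[AA^\top],\qquad \Delta_\theta(\pi)=\E[\Delta_\theta(A)].
\]
Fix a design $\pi_0$ with $V(\pi_0)\succ0$, and let $\kappa\ge d$ be the maximum of $\|a\|^2_{V(\pi_0)^{-1}}$ over all possible actions. This number sets the start-up cost and does not depend on $\theta$ or $n$. For a fixed action set we take $\kappa=d$, by the theorem of \citet{kw}.

\section{Interpretable Exploration via Penalized Optimal Design}\label{sec:alg}

Given an information matrix $W\succ0$, we measure the uncertainty that still affects the choice from $\cA$ by
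\[
u_\theta(\cA,W)=\max_{a,b\in\cA}\big\{\|a-b\|_{W^{-1}}-\Delta_\theta(a)-\Delta_\theta(b)\big\}\ge0,
\qquad U_\theta(W)=\E_{\cA\sim P}\,u_\theta(\cA,W).
\]
Fix a weight $\lambda\ge1$. For real $t,x>0$ define
\begin{equation}\label{eq:phi}
J_\theta(\pi,t)=\Delta_\theta(\pi)+\lambda U_\theta(tV(\pi)),\qquad
\phi_t(\theta)=\inf_{\pi:V(\pi)\succ0}J_\theta(\pi,t),\qquad
\Phi_x(\theta)=\sup_{0<t\le x}t\phi_t(\theta).
\end{equation}
The value $\phi_t$ is nonincreasing in $t$. The choice $\pi=\pi_0$ gives
\begin{equation}\label{eq:crude}
t\phi_t(\theta)\le t+2\lambda\sqrt{\kappa t}\qquad(\theta\in\Theta).
\end{equation}

\pode{} takes $\lambda$ and a failure probability $\delta$ as input. Set
\[
\ell=\log(1/\delta),\quad \beta=10^6\ell,\quad m_k=2^{k-1}\lceil\beta\kappa\rceil,\quad t_k=m_k/\beta,\quad\gamma_k=2^{1-k},
\]
and start with $\hat\theta_0=0$ and $w_0\equiv\infty$. Epoch $k=1,2,\dots$ runs as follows.
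\begin{enumerate}
\item Let $\pi_k$ minimize $J_{\hat\theta_{k-1}}(\pi,t_k)$ over designs of the form $\pi=\gamma_k\pi_0+(1-\gamma_k)\pi'$.
\item For $m_k$ rounds, take $A_t\sim\pi_k(\cdot\mid\cA_t)$. Recommend $B_t\in\arg\max_{a\in\cA_t}\ip{a}{\hat\theta_{k-1}}$. Call $a\in\cA_t$ \emph{plausible} if $\Delta_{\hat\theta_{k-1}}(a)\le w_{k-1}(a,B_t)$, and report
$\epsilon_t=\max_{a\text{ plausible}}w_{k-1}(a,B_t)$.
\item Let $V_k=\sum A_tA_t^\top$, summed over this epoch. If $V_k\succeq\frac12m_kV(\pi_k)$, let $\hat\theta_k$ be the least-squares estimate from this epoch and let $w_k(a,b)=4\sqrt\ell\,\|a-b\|_{V_k^{-1}}$. Otherwise set $\hat\theta_k=0$ and $w_k\equiv\infty$.
\end{enumerate}

\textbf{(1) Priced exploration:} No action is forbidden. A sub-optimal action is taken when its information, possibly about other action sets, is worth its gap.

\textbf{(2) Computation:} The map $W\mapsto\|v\|_{W^{-1}}$ is convex, since $\|v\|_{W^{-1}}^{-2}=\min_{\ip vh=1}h^\top Wh$ is concave. So Step 1 is a convex program. It is solved $O(\log n)$ times.

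\subsection{Explainability Metric}

The model error of \citet{mzk} sums, over rounds, the largest squared estimation error among plausible actions. An instance-wise comparison needs a certified version, because an algorithm with a hard-coded guess has zero error whenever the guess is right.

We call an algorithm \emph{$\delta$-interpretable} if, in each round before seeing $Y_t$, it outputs a recommendation $B_t\in\cA_t$ and a certificate $\epsilon_t\in[0,\infty]$ such that
\begin{equation}\label{eq:honest}
\Pb_\theta\big(\Delta_\theta(B_t)>\epsilon_t\mid\cA_t=\cA\big)\le\delta
\qquad\text{for all }\theta\in\R^d,\ t,\text{ and }\cA\text{ in the support of }P.
\end{equation}
Its \emph{certified model error} is
\[
Q_n(\theta)=\E_\theta\sum_{t=1}^n\min\{1,\epsilon_t\}.
\]
This has the same units as regret and depends only on reward differences. Any algorithm with simultaneous confidence intervals for the available actions can issue such certificates. We ask only \eqref{eq:honest} of competitors. \pode{} provides more: with high probability, $\epsilon_t$ also bounds the estimation error of the reward difference between $B_t$ and every plausible action.

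\subsection{Related Optimal Design Works}

The closest algorithms are those of \citet{wkj} and \citet{lee}. For a fixed action set, both solve a sequence of design problems with estimated gaps as costs, and \pode{} follows this template. \citet{lee} obtain regret $O(c^*\log^2n)$ plus lower-order instance-dependent terms. \citet{wf} study non-asymptotic instance optimality in general, with lower-order terms that are polynomial in the problem parameters for linear bandits. To our knowledge, neither a dimension-free competitive ratio at every horizon nor the comparison in Theorem~\ref{thm:fixed} was known.

In pure exploration, where the cost of a sample is known, designs yield near instance-optimal guarantees \citep{fiez,li}. Minimax trade-offs between regret and inference are studied by \citet{sw} and in a recent preprint \citep{tradeoff}. The general theory of \citet{dec} determines minimax regret up to an estimation factor, which for contextual linear models can be polynomial in $d$.

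We borrow several ideas. Per-round certificates are due to \citet{dann}, and competition with all correct algorithms on each input to \citet{fagin}. Comparing true and estimated gaps across epochs goes back to \citet{agarwal}. The proof of Theorem~\ref{thm:all} adapts the revealment argument of \citet{ss} to noisy linear measurements and uses the rotation argument of Maurey and \citet{pisier}.

\section{Fixed Action Sets: A Warm-Up}\label{sec:fixed}

Suppose that $\cA_t=\cA$ in all rounds, with $|\cA|\ge2$. Let $\lambda=1$, and let $\theta\in\Theta$ have a unique optimal action $a^*$. Write $\Delta_a=\Delta_\theta(a)$ and $\Delta_{\min}=\min_{a\ne a^*}\Delta_a$. The Graves--Lai constant is
\[
c^*(\theta)=\inf\Big\{\sum_aN_a\Delta_a:\ N\ge0,\ V_N=\sum_aN_aaa^\top\succ0,\ \|a-a^*\|^2_{V_N^{-1}}\le\Delta_a^2/2\ \ \forall a\Big\}.
\]
Every algorithm with subpolynomial regret on all instances satisfies $\liminf_n R_n(\theta)/\log n\ge c^*(\theta)$ \citep{ls}. They write $a$ in place of $a-a^*$, which gives the same value because $N_{a^*}$ is free.

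We say that the model has an \emph{intercept} if some vector $x$ satisfies $\ip ax=1$ for all $a\in\cA$. This holds in $K$-armed bandits and whenever one feature is a nonzero constant. Set $\chi=0$ in this case and $\chi=1$ otherwise.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:fixed}
For all $x>0$, $\Phi_x(\theta)\le40c^*(\theta)+20\chi/\Delta_{\min}$. Moreover, run \pode{} with $\delta=1/\max\{n,K,256\}$, and commit to an action once it is the only plausible one. Then
\[
R_n(\theta)\le C\Big(c^*(\theta)+\frac{\chi}{\Delta_{\min}}+d\Big)\log(Kn)\log\frac2{\Delta_{\min}}.
\]
\end{theorem}

The constant $c^*$ is the cost of verifying $a^*$ when all gaps are known in advance. The theorem says that in linear bandits, finding $a^*$ is hardly more expensive.

\textbf{Proof Sketch of Theorem~\ref{thm:fixed}:} The allocation defining $c^*$ may use actions with tiny gaps more often than a short horizon permits. Delete all actions with gap at most $\epsilon$. These actions must themselves be resolved to the accuracy of their gaps, so their total leverage is at most $\epsilon c^*$. We have therefore lost about $\epsilon c^*$ dimensions. A $D$-optimal design restores them at a cost of $1/\epsilon$ each. Appendix~\ref{app:fixed} gives the full proof. \hfill$\blacksquare$

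\section{Changing Action Sets}\label{sec:changing}

We now return to a general distribution $P$ and weight $\lambda\ge1$.

\subsection{Regret Analysis}

\begin{theorem}[Instance optimality]\label{thm:main}
Let $\delta\le1/\max\{n,K,d,256\}$ and $\ell=\log(1/\delta)$. Then \pode{} is $\delta$-interpretable, and for every $\theta\in\Theta$:
\begin{enumerate}
\item[(a)] \pode{} satisfies $R_n(\theta)+\lambda Q_n(\theta)\le C\ell\,\big(\Phi_{n/\ell}(\theta)+\lambda\kappa\big)\log n$.
\item[(b)] Every $\delta$-interpretable algorithm satisfies $R_n(\theta)+\lambda Q_n(\theta)\ge\frac{\ell}{128}\big(\Phi_{n/\ell}(\theta)-24\lambda\kappa\big)$.
\end{enumerate}
Consequently, simultaneously for all $\theta\in\Theta$,
\[
(R_n+\lambda Q_n)^{\text{\pode}}(\theta)\le C\log n\,\Big[\inf_{\delta\text{-interpretable}}(R_n+\lambda Q_n)(\theta)+\lambda\kappa\ell\Big].
\]
\end{theorem}

The infimum is taken after $\theta$ and $n$ are fixed, and competitors have unlimited computation. Part (b) needs only $\delta\le1/256$. It uses \eqref{eq:honest} only at parameters whose mean rewards are all within $1/2$ of those at $\theta$.

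\textbf{Gap-independent Bound:} For $\lambda=1$ we always have $\Phi_x(\theta)\le2\sqrt{dx}$ (Lemma~\ref{lem:worst}). So the regret of \pode{} is at most $C(\sqrt{dn\ell}+\kappa\ell)\log n$.

\textbf{Proof Sketch of Theorem~\ref{thm:main}:} The program tolerates errors in the gaps. For $\alpha\ge1$, define the symmetric, nonnegative quantity
\[
\rho_\alpha(\theta,\theta')=\E_{\cA\sim P}\max_{a\in\cA}\max\big\{\Delta_\theta(a)-\alpha\Delta_{\theta'}(a),\ \Delta_{\theta'}(a)-\alpha\Delta_\theta(a)\big\}.
\]

\begin{lemma}[Stability]\label{lem:stab}
For all $\theta,\theta'\in\R^d$, $\ J_{\theta'}(\pi,\alpha^2t)\le\alpha J_\theta(\pi,t)+3\lambda\rho_\alpha(\theta,\theta')$.
\end{lemma}
\begin{proof}
By definition, $\Delta_{\theta'}(\pi)\le\alpha\Delta_\theta(\pi)+\rho_\alpha$. Also
\[
\alpha U_{\theta'}(\alpha^2W)=\E\max_{a,b}\big\{\|a-b\|_{W^{-1}}-\alpha\Delta_{\theta'}(a)-\alpha\Delta_{\theta'}(b)\big\}\le U_\theta(W)+2\rho_\alpha.
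\]
Combine the two bounds, using $\alpha,\lambda\ge1$.
\end{proof}

Let $g_k=J_\theta(\pi_k,4t_k)$, which evaluates the design of epoch $k$ at the true parameter.

\begin{lemma}[Per-Epoch Loss]\label{lem:epoch}
For $\theta\in\Theta$ and $k\ge2$, $\ g_k\le4\phi_{t_k/8}(\theta)+4\gamma_k+9\lambda\rho_2(\theta,\hat\theta_{k-1})$.
\end{lemma}
\begin{proof}
Take any $\pi$ with $V(\pi)\succ0$ and let $\pi'=\gamma_k\pi_0+(1-\gamma_k)\pi$. Apply Lemma~\ref{lem:stab}, then the optimality of $\pi_k$, then Lemma~\ref{lem:stab} again:
\[
g_k\le2J_{\hat\theta_{k-1}}(\pi_k,t_k)+3\lambda\rho_2\le2J_{\hat\theta_{k-1}}(\pi',t_k)+3\lambda\rho_2\le4J_\theta(\pi',t_k/4)+9\lambda\rho_2.
\]
Since $V(\pi')\succeq V(\pi)/2$, we have $J_\theta(\pi',t_k/4)\le J_\theta(\pi,t_k/8)+\gamma_k$.
\end{proof}

The term $U$ in the objective is exactly what controls the next error $\rho_2$. Up to a negligible term, the last summand in Lemma~\ref{lem:epoch} has mean at most $\frac9{40}\E g_{k-1}$. Errors thus contract faster than epochs grow, and this gives (a). For (b), the average design of any interpretable algorithm under $\theta$ is a candidate in \eqref{eq:phi}. A change of measure bounds its uncertainty by the algorithm's certificates. Appendix~\ref{app:main} gives the full proof. \hfill$\blacksquare$

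\subsection{Algorithms Without Certificates}

Let $\lambda=1$ and $L=\log(Kdn)$. An unrestricted algorithm can have zero regret at a single parameter. The next theorem shows that it cannot keep this advantage on nearby instances of comparable difficulty.

\begin{theorem}[Local lower bound]\label{thm:all}
Let $\theta\in\Theta$ satisfy $n\phi_n(\theta)\ge1$. There is a covariance matrix
\[
\Sigma\preceq\frac{8}{n\min\{1,\phi_n(\theta)\}}V(\pi_0)^{-1}
\]
such that, for $\theta'\sim N(\theta,\Sigma)$ and every algorithm,
\[
\E R_n(\theta')\ge\frac{c\,n\phi_n(\theta)}{L^3},\qquad\text{while}\qquad \E\Phi_n(\theta')\le CL^3\Phi_n(\theta).
\]
\end{theorem}

If $\Phi_n(\theta)\ge10\kappa$, then by \eqref{eq:crude} some integer $2\le m\le n$ has $m\phi_m(\theta)\ge\Phi_n(\theta)/4$. At that horizon the theorem gives a lower bound of $c\Phi_n(\theta)/L^3$.

\begin{corollary}[Minimax regret of every distribution]\label{cor:minimax}
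Let $\bar\Phi_n=\sup_{\theta\in\Theta}\Phi_n(\theta)$. For every $P$ and $n$, with the infimum over all algorithms,
\[
\frac{c\,\bar\Phi_n}{L^3}-C\kappa\ \le\ \inf\sup_{\theta\in\Theta}R_n(\theta)\ \le\ CL^2(\bar\Phi_n+\kappa).
\]
\end{corollary}

For example, let $\cA=\{X,-X\}$ for a random vector $X$, and let $V=\E XX^\top$. Then
$\phi_t(\theta)=2\E(t^{-1/2}\|X\|_{V^{-1}}-|\ip X\theta|)_+$ and $\bar\Phi_n=2\sqrt n\,\E\|X\|_{V^{-1}}$.
This can be much smaller than $\sqrt{dn}$.

\textbf{Proof Sketch of Theorem~\ref{thm:all}:} We take $\Sigma^{-1}$ to be the information matrix of a design that minimizes a smooth version of $J_\theta$. By first-order optimality, no inexpensive design reveals much about the decision boundaries. The obstacle is that an adaptive algorithm can choose its design in a way that is correlated with $\theta'$. We show that the optimal action is close to a Hermite polynomial of degree $O(L)$ in $\theta'$. What an adaptive experiment learns about such a polynomial is controlled by its \emph{average} design. Appendix~\ref{app:all} gives the full proof. \hfill$\blacksquare$

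\section{Conclusions and Future Work}\label{sec:conc}

A penalized optimal design describes the finite-time difficulty of each linear bandit instance. \pode{} attains it up to logarithmic factors, and no interpretable algorithm does substantially better at any parameter. Up to logarithmic factors and the start-up cost, interpretability adds nothing to the minimax regret of any action set distribution.

Our results require i.i.d.\ action sets with a known distribution, whereas the worst-case bound for \code{} allows arbitrary sequences. Our constants are not optimized, and we make no empirical claims. It remains open whether the factor $\log n$ in Theorem~\ref{thm:main} can be made constant, and how the start-up cost changes when $P$ must be learned.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Upper Bound}

Let $\xi_k(\cA)$ be the event that the test in Step 3 of epoch $k$ passes and that $|\ip{a-b}{\hat\theta_k-\theta}|\le w_k(a,b)$ for all $a,b\in\cA$.

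\begin{lemma}[Concentration]\label{lem:conc}
For every $\theta\in\R^d$, $k$, and fixed $\cA$, $\Pb_\theta(\xi_k(\cA))\ge1-2\delta^6$. On this event, with $u=u_\theta(\cA,4t_kV(\pi_k))$:
\begin{enumerate}
\item[(i)] $\Delta_{\hat\theta_k}(a)\le2\Delta_\theta(a)+u/40$ and $\Delta_\theta(a)\le2\Delta_{\hat\theta_k}(a)+u/40$ for all $a\in\cA$.
\item[(ii)] In any round of epoch $k+1$ with $\cA_t=\cA$, every optimal action is plausible and $\Delta_\theta(B_t)\le\epsilon_t\le u/40$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the matrix Chernoff bound \citep{tropp}: if independent $d\times d$ matrices satisfy $0\preceq X_i\preceq rI$ and $\sum\E X_i=I$, then $\Pb(\sum X_i\not\succeq I/2)\le de^{-1/(8r)}$.

Condition on the earlier epochs. Since $m_kV(\pi_k)\succeq m_1V(\pi_0)$, every action has $\|a\|^2_{(m_kV(\pi_k))^{-1}}\le1/\beta$. So the test fails with probability at most $de^{-\beta/8}\le\delta^6$. The actions of the epoch are independent of its noise. Given these actions, if the test passes, then $\hat\theta_k\sim N(\theta,V_k^{-1})$. The probability that some pair violates its bound is at most $K^2e^{-8\ell}\le\delta^6$.

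Now assume $\xi_k(\cA)$ and write $\Delta=\Delta_\theta$ and $\hat\Delta=\Delta_{\hat\theta_k}$. We have $V_k\succeq\frac\beta8\cdot4t_kV(\pi_k)$ and $4\sqrt{8\ell/\beta}\le\frac1{80}$. By the definition of $u$,
\begin{equation}\label{eq:width}
80\,w_k(a,b)\le u+\Delta(a)+\Delta(b).
\end{equation}
Let $a^*$ be optimal for $\theta$ and $B$ for $\hat\theta_k$. Then
\begin{align*}
\hat\Delta(a)&\le\Delta(a)-\Delta(B)+w_k(a,B)\le\tfrac{81}{80}\Delta(a)+\tfrac u{80},\\
\hat\Delta(a)&\ge\Delta(a)-w_k(a,a^*)\ge\tfrac{79}{80}\Delta(a)-\tfrac u{80}.
\end{align*}
These imply (i). Next, $\hat\Delta(a^*)+\Delta(B)=\ip{B-a^*}{\hat\theta_k-\theta}\le w_k(a^*,B)$. So $a^*$ is plausible and $\Delta(B)\le\epsilon_t$. Finally, let $a$ be plausible and $w=w_k(a,B)$. By \eqref{eq:width} and (i), $80w\le u+2w+u/20$, which gives $w\le u/40$.
\end{proof}

Since $\cA_t$ is independent of the past, the lemma shows that \pode{} is $\delta$-interpretable. Now let $\theta\in\Theta$.

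\textbf{Step 1 (Gap error):} For a fixed $\cA$, the integrand of $\rho_2(\theta,\hat\theta_k)$ is at most $u/40$ on $\xi_k(\cA)$. It is always at most $X=\max_{a,b\in\cA}\ip{a-b}{\hat\theta_k-\theta}$.

If the test fails, then $\hat\theta_k=0$ and the mean of $X$ over $\cA\sim P$ is at most one. If it passes, each pairwise error has conditional variance at most $8/\beta\le1$. The conditional mean of $X^2$ is then at most $K^2$. By Cauchy--Schwarz, the remaining failures of $\xi_k(\cA)$ contribute at most $K\delta^3\le\delta$. Hence
\[
\lambda\,\E\rho_2(\theta,\hat\theta_k)\le\tfrac1{40}\E g_k+2\lambda\delta.
\]

\textbf{Step 2 (Contraction):} Let $y_k=m_k\E g_k$. Since $t_1\ge\kappa$, we have $y_1\le(1+\lambda)m_1$. An epoch $k\ge2$ that starts by round $n$ has $m_k\le2n$, and so $\delta m_k\le2$ and $t_k/8\le n/\ell$. Lemma~\ref{lem:epoch} gives
\[
y_k\le32\beta\,\Phi_{n/\ell}(\theta)+4m_1+36\lambda+\tfrac9{20}y_{k-1}.
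\]
By induction, $y_k\le C\ell(\Phi_{n/\ell}(\theta)+\lambda\kappa)$.

\textbf{Step 3 (Summation):} The regret in epoch $k$ is at most $y_k$. By Lemma~\ref{lem:conc}(ii), epoch $k+1$ contributes at most $2y_k+2\lambda\delta m_{k+1}$ to $\lambda Q_n$. Epoch $1$ contributes at most $\lambda m_1$. At most $1+\log_2n$ epochs start by round $n$, which proves (a). \hfill$\blacksquare$

\subsection{Lower Bound}

Fix $t\le n/\ell$. If $t<16\kappa$, then $t\phi_t(\theta)\le24\lambda\kappa$ by \eqref{eq:crude}. Otherwise let $m=\lceil t\ell/16\rceil$, so that $\kappa\ell\le m\le t\ell/8\le n$.

\textbf{Step 1 (Average design):} Define
\[
\bar\pi(a\mid\cA)=\frac1m\sum_{i=1}^m\Pb_\theta(A_i=a\mid\cA_i=\cA),\qquad W=\frac{4m}\ell V(\bar\pi)+4\kappa V(\pi_0).
\]
Then $m\Delta_\theta(\bar\pi)=R_m(\theta)$, and all actions have $\|a\|_{W^{-1}}\le1/2$.

\textbf{Step 2 (Two alternatives):} Fix $\cA$ with $u=u_\theta(\cA,W)>0$, and let $(a,b)$ attain the maximum. Note that $u\le1$. Put $h=W^{-1}(a-b)/\|a-b\|_{W^{-1}}$, so that $\|h\|_W=1$. For any $B\in\cA$,
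\[
\Delta_{\theta+h}(B)+\Delta_{\theta-h}(B)\ge\ip{a-B}{\theta+h}+\ip{b-B}{\theta-h}=u+2\Delta_\theta(B)\ge u.
\]
Fix $i\le m$ and condition on $\cA_i=\cA$. The event $\{\epsilon_i<u/2\}$ is then contained in $E_+\cup E_-$, where $E_\pm=\{\Delta_{\theta\pm h}(B_i)>\epsilon_i\}$.

\textbf{Step 3 (Change of measure):} By the chain rule, the relative entropy of the history before round $i$ under $\theta$, with respect to its law under $\theta\pm h$, is at most $\frac m2\|h\|^2_{V(\bar\pi)}\le\ell/8$. By \eqref{eq:honest}, $\Pb_{\theta\pm h}(E_\pm)\le\delta$. Data processing and the bound $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ give
\[
\Pb_\theta(E_\pm)\le\frac{\ell/8+\log2}{\ell}\le\frac14.
\]
So $\epsilon_i\ge u/2$ with probability at least $1/2$. Averaging over $\cA$ and summing over $i$ gives $Q_m(\theta)\ge mU_\theta(W)/4$.

\textbf{Step 4 (Comparison):} We have $W=sV(\pi)$, where $s=4m/\ell+4\kappa$ and $\pi$ is a mixture of $\bar\pi$ and $\pi_0$. Moreover $t/4\le s\le8m/\ell\le t$. Therefore
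\[
t\phi_t(\theta)\le4sJ_\theta(\pi,s)\le4\Big(\frac{4R_m}\ell+4\kappa+\frac{32\lambda Q_m}\ell\Big)\le\frac{128}\ell(R_n+\lambda Q_n)+16\kappa.
\]
Taking the supremum over $t$ proves (b). \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

We first record the worst-case bound. Its proof uses a log-determinant barrier, as in \citet{fgmz}.

\begin{lemma}[Worst Case]\label{lem:worst}
For $\lambda=1$ and all $P$, $\theta$, and $t$, $\ \phi_t(\theta)\le2\sqrt{d/t}$.
\end{lemma}
\begin{proof}
Let $\gamma=2\sqrt{dt}$. Let $\pi$ minimize $\Delta_\theta(\pi)-\gamma^{-1}\log\det V(\pi)$, and put $V=V(\pi)$. First-order optimality against all other designs gives
\[
\E\max_{a\in\cA}\big\{\|a\|^2_{V^{-1}}/\gamma-\Delta_\theta(a)\big\}\le d/\gamma-\Delta_\theta(\pi).
\]
Also $\|a\|_{(tV)^{-1}}\le\|a\|^2_{V^{-1}}/\gamma+\gamma/(4t)$. By the triangle inequality, $U_\theta(tV)\le2d/\gamma-2\Delta_\theta(\pi)+\gamma/(2t)$. The claim follows.
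\end{proof}

Now fix $t>0$ and $\bar c>c^*(\theta)$. Let $N$ be feasible in the definition of $c^*$, with cost at most $\bar c$. Put
\[
B=2\bar c+\chi/\Delta_{\min},\qquad\epsilon=8B/t,\qquad\Delta^\epsilon_a=\max\{\Delta_a,\epsilon\},\qquad v_a=a-a^*.
\]

\textbf{Step 1 (Passing to differences):} Let $D_0=\sum_aN_av_av_a^\top$ and $M=\sum_aN_a$. Then $V_N\preceq2(D_0+Ma^*a^{*\top})$. Let $S$ be the span of the $v_a$.

If $\chi=1$, then $S=\R^d$, and we set $D=D_0+Ma^*a^{*\top}$. If $\chi=0$, then $\R^d=S\oplus\R a^*$. In a basis adapted to this splitting, $D_0+Ma^*a^{*\top}$ is block diagonal, and we let $D$ be its block $D_0$ on $S$. In both cases $\|v_a\|_{D^{-1}}\le\Delta_a$.

Choose coordinates on $S$ in which $D=I$. The matrix $D_+=\sum_{a:\Delta_a>\epsilon}N_av_av_a^\top$ satisfies $0\preceq D_+\preceq I$ and
\[
\tr(I-D_+)\le\chi+\sum_{a:\Delta_a\le\epsilon}N_a\Delta_a^2\le\chi+\epsilon\bar c.
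\]

\textbf{Step 2 (Repair):} For $a\ne a^*$ let $x_a=v_a/\Delta_a^\epsilon$, so that $\|x_a\|\le1$. For $q\ge0$ put $X=\sum_aq_ax_ax_a^\top$ and $W=D_++X$. Choose $q$ to maximize $\log\det W-2\sum_aq_a$. A maximizer exists because the $x_a$ span $S$ and $\log\det W$ grows logarithmically in $q$.

At the maximizer, $\|x_a\|^2_{W^{-1}}\le2$, with equality whenever $q_a>0$. Using $W^{-1}\succeq2I-W$,
\[
2\sum_aq_a=\tr(W^{-1}X)=\tr(I-W^{-1}D_+)\le\tr\big((I-D_+)^2\big)+\tr(XD_+)\le\tr(I-D_+)+\sum_aq_a.
\]
Hence $\sum_aq_a\le\chi+\epsilon\bar c$.

\textbf{Step 3 (The design):} For $a\ne a^*$ let $N'_a=N_a\mathbf 1\{\Delta_a>\epsilon\}+q_a/(\Delta_a^\epsilon)^2$. Then $W=\sum_aN'_av_av_a^\top$ and
\[
\sum_aN'_a\Delta_a^\epsilon\le\bar c+\frac{\chi+\epsilon\bar c}{\max\{\epsilon,\Delta_{\min}\}}\le B.
\]
In particular $\sum_aN'_a\le t/8$. Let $\pi$ put mass $4N'_a/t$ on each $a\ne a^*$ and the remaining mass, at least $1/2$, on $a^*$. In the original coordinates, $V(\pi)\succ0$ and
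\[
tV(\pi)\succeq4\sum_aN'_a(aa^\top+a^*a^{*\top})\succeq2\sum_aN'_av_av_a^\top.
\]
So $\|v_a\|_{(tV(\pi))^{-1}}\le\Delta_a^\epsilon$ for all $a$, and $U_\theta(tV(\pi))\le2\epsilon$. Thus $t\phi_t(\theta)\le4B+2t\epsilon=20B$. Letting $\bar c\downarrow c^*(\theta)$ proves the first claim.

\textbf{Step 4 (Regret):} Since $d\le K$, Lemma~\ref{lem:conc} applies. With probability at least $1-1/n$, the event $\xi_k(\cA)$ holds in all epochs completed by round $n$. On this event $a^*$ is always plausible, so any commitment is correct. Moreover, Lemmas~\ref{lem:epoch} and~\ref{lem:conc}(i) give
\[
g_1\le2,\qquad g_k\le4\phi_{t_k/8}(\theta)+4\gamma_k+\tfrac9{40}g_{k-1}.
\]
With the first claim, this yields $m_kg_k\le C\ell(c^*+\chi/\Delta_{\min}+d)$. With Lemma~\ref{lem:worst} and $t_k\ge2^{k-1}d$, it yields $g_k\le C2^{-k/2}$.

By Lemma~\ref{lem:conc}, an action that is plausible after epoch $k$ has gap at most $3g_k/40$. So the algorithm commits within $C\log(2/\Delta_{\min})$ epochs. The complementary event adds at most one to the regret. \hfill$\blacksquare$

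\section{Proofs of Theorem~\ref{thm:all} and Corollary~\ref{cor:minimax}}\label{app:all}

Throughout, $\lambda=1$, $\phi=\phi_n(\theta)\ge1/n$, and $Z\sim N(0,I_d)$ is independent of $\cA\sim P$. Let $z>0$ be given by $z^2=2\log(1800K^2n)$, so that $z^2\le CL$.

\subsection{The Prior}

For $W\succ0$ define
\[
F(W)=\E\max_{a\in\cA}\big\{\ip{a}{W^{-1/2}Z}-\Delta_\theta(a)\big\}\ge0.
\]
Restrict the maximum to the pair attaining $u_\theta(\cA,2W)$, and use $2\max\{x,y\}=x+y+|x-y|$. A Gaussian with standard deviation $\sigma$ has mean absolute value at least $\sigma/\sqrt2$. This gives
\begin{equation}\label{eq:FU}
U_\theta(2W)\le2F(W).
\end{equation}
Let $\gamma=\min\{1,\phi\}/2$ and $W(\pi)=\frac n4(V(\pi)+\gamma V(\pi_0))$. Let $\hat\pi$ minimize $\Delta_\theta(\pi)+F(W(\pi))$ over the compact set of designs. From now on,
\[
W=W(\hat\pi),\qquad F=F(W),\qquad\Sigma=W^{-1},\qquad\theta'=\theta+W^{-1/2}Z.
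\]
The bound on $\Sigma$ in the theorem holds by construction.

Write $\tilde a=W^{-1/2}a$ and $\tilde V(\pi)=W^{-1/2}V(\pi)W^{-1/2}$. Let $A^*\in\cA$ be the optimal action for $\theta'$, which is almost surely unique. Put
\[
G=G(Z)=W^{-1/2}A^*,\qquad H=\E[GZ^\top],\qquad\Psi=\tr H.
\]
Then $\Psi=F+\E\Delta_\theta(A^*)\ge F$.

Let $s_\tau(Z)=\tau^{-1}\log\sum_{a\in\cA}e^{\tau\ip a{\theta'}}$. This function is smooth and convex, with a bounded gradient that tends to $G$ almost surely as $\tau\to\infty$. Gaussian integration by parts gives
\begin{equation}\label{eq:soft}
\E\nabla^2s_\tau(Z)=\E[\nabla s_\tau(Z)Z^\top]\to H.
\end{equation}
In particular, $H$ is symmetric and positive semidefinite.

\begin{lemma}[Optimality]\label{lem:opt}
We have $\Psi\ge\phi/5$. Every design $\pi$ satisfies $\frac n4\tr(H\tilde V(\pi))\le\Psi+2\Delta_\theta(\pi)$.
\end{lemma}
\begin{proof}
Let $M=\frac n4(\tilde V(\pi)-\tilde V(\hat\pi))\succeq\frac n4\tilde V(\pi)-I$. The vector $W^{-1/2}(I+sM)^{-1/2}Z$ has covariance $W((1-s)\hat\pi+s\pi)^{-1}$. By dominated convergence, the derivative of $F$ along this segment at $s=0$ is $-\frac12\E\ip{G}{MZ}=-\frac12\tr(HM)$. The optimality of $\hat\pi$ therefore gives
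\[
\tfrac n4\tr(H\tilde V(\pi))\le\Psi+2\Delta_\theta(\pi)-2\Delta_\theta(\hat\pi).
\]
This proves the second claim. Taking $\pi$ with $\Delta_\theta(\pi)=0$ also shows that $\Delta_\theta(\hat\pi)\le\Psi/2$.

The mixture $\pi'=(\hat\pi+\gamma\pi_0)/(1+\gamma)$ has $nV(\pi')\succeq2W$. By \eqref{eq:FU}, $\phi\le\Delta_\theta(\hat\pi)+\gamma+2F\le\phi/2+5\Psi/2$.
\end{proof}

By \eqref{eq:FU}, $\theta\in\Theta$, and $\Psi\ge1/(5n)$, we have $\E\max_{a,b}\|\tilde a-\tilde b\|\le\sqrt2(2\Psi+2)\le18n\Psi$. A standard Gaussian $X$ has $\E(X-z)_+\le e^{-z^2/2}$. Summing this tail bound over pairs shows that any random actions $A,A'\in\cA$, however they depend on $Z$, satisfy
\begin{equation}\label{eq:maximal}
\E\ip{\tilde A-\tilde A'}{Z}\le z\,\E\|\tilde A-\tilde A'\|+\Psi/100.
\end{equation}

\begin{lemma}[Margin]\label{lem:margin}
For any random action $A\in\cA$, with $r=\E\Delta_{\theta'}(A)$,
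\[
z\,\E\|\tilde A-G\|\le300z^2r+\Psi/50,\qquad\E\Delta_\theta(A)\le301z^2r+2\Psi.
\]
Moreover, $\Psi\le310z^2F$.
\end{lemma}
\begin{proof}
Let $s=(200z)^{-2}$ and $\sigma=\sqrt{2s-s^2}\ge\sqrt s$. With a standard Gaussian vector $\zeta$ independent of everything else, let $Z'=(1-s)Z+\sigma\zeta$. Write $\mu_a(x)=\ip a\theta+\ip{\tilde a}x$. Since $Z'$ has the law of $Z$,
\[
\E\big[\max_a\mu_a(Z')-\mu_{A^*}(Z')\big]=\E\ip{G}{Z-Z'}=s\Psi.
\]
The integrand on the left is nonnegative. It is also at least
\[
\mu_A(Z')-\mu_{A^*}(Z')=-\Delta_{\theta'}(A)-s\ip{\tilde A-G}{Z}+\sigma\ip{\tilde A-G}{\zeta}.
\]
Use this bound on the event $\ip{\tilde A-G}{\zeta}>0$. The event has conditional probability $1/2$ unless $A=A^*$, in which case all three terms vanish. With $e=\E\|\tilde A-G\|$, \eqref{eq:maximal} gives
\[
s\Psi\ge-\frac r2-\frac s2\Big(ze+\frac\Psi{100}\Big)+0.39\sqrt s\,e.
\]
Since $sz=\sqrt s/200$, we get $\sqrt s\,e/3\le r/2+1.005s\Psi$. This implies the first inequality.

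The second follows from the first, from \eqref{eq:maximal}, and from the identity
\[
\Delta_\theta(A)=\Delta_\theta(A^*)+\Delta_{\theta'}(A)+\ip{\tilde A-G}{Z}.
\]
Finally, take $A$ optimal for $\theta$ and independent of $Z$. Then $r=F$, and $\Psi=\E\ip{G-\tilde A}{Z}\le300z^2F+0.03\Psi$.
\end{proof}

\subsection{What an Adaptive Experiment Reveals}

Run any algorithm on the random instance $\theta'$, and fix a round $t$. Let $\cD$ consist of its internal randomness and the first $t-1$ rounds. Given $\cD$, the vector $Z$ is Gaussian with covariance $S=(I+\sum_{i<t}\tilde A_i\tilde A_i^\top)^{-1}$. Define the deterministic matrix
\begin{equation}\label{eq:D}
D=\E[I-S],\qquad\text{so that}\qquad 0\preceq D\preceq\E\sum_{i<t}\tilde A_i\tilde A_i^\top.
\end{equation}
Work in an orthonormal eigenbasis of $D$, with eigenvalues $\nu_1,\dots,\nu_d$. Let $\mathrm{He}_\alpha$, $\alpha\in\{0,1,\dots\}^d$, be the orthonormal Hermite polynomials, and put $\omega_\alpha=\sum_i\alpha_i\nu_i$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable or vector.

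\begin{lemma}[Revealment]\label{lem:reveal}
If $j\ge1$ and $p=\sum_{|\alpha|=j}p_\alpha\mathrm{He}_\alpha(Z)$, then $\|\E[p\mid\cD]\|_2^2\le\sum_\alpha\omega_\alpha p_\alpha^2$.
\end{lemma}
\begin{proof}
Write the degree-$j$ part of $p$ as $\ip{T}{Z^{\otimes j}}$, with $T$ a symmetric tensor. Then $\|p\|_2^2=j!\|T\|^2$.

Given $\cD$, write $Z=\mu+S^{1/2}\zeta$ with $\zeta$ standard Gaussian. Then $p$ is a polynomial in $\zeta$ with leading tensor $(S^{1/2})^{\otimes j}T$. Its conditional variance is at least the squared norm of its degree-$j$ Hermite component:
\[
\Var(p\mid\cD)\ge j!\ip{T}{S^{\otimes j}T}\ge j!\Big\langle T,\Big(I-\sum_{i=1}^j(I-S)_{(i)}\Big)T\Big\rangle.
\]
Here $M_{(i)}$ denotes $M$ acting on the $i$-th tensor factor. The second inequality is $\prod_is_i\ge1-\sum_i(1-s_i)$, applied to eigenvalues $s_i\in[0,1]$ of $S$.

The right side is affine in $S$, so taking expectations replaces $I-S$ by $D$. The leading tensor of $\mathrm{He}_\alpha$ is an eigenvector of $\sum_iD_{(i)}$ with eigenvalue $\omega_\alpha$. Hence $\E\Var(p\mid\cD)\ge\|p\|_2^2-\sum_\alpha\omega_\alpha p_\alpha^2$, which is the claim.
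\end{proof}

\begin{lemma}[Per-Round Regret]\label{lem:round}
Let $k=\lceil1600z^2\rceil$. If $\tr(HD)\le\Psi/(4k^2)$, then $\E\Delta_{\theta'}(A_t)\ge\Psi/(2500z^2)$.
\end{lemma}
\begin{proof}
\textbf{Step 1 (Prediction error):} Condition on $\cA_t=\cA$, which is independent of $(Z,\cD)$. By \citet{schoenberg}, every finite subset of $\R^d$ admits a map $\psi$ into a Euclidean space with $\|\psi(x)-\psi(y)\|^2=\|x-y\|$. Apply this to $\{\tilde a:a\in\cA\}$ and let
\[
f=\psi(G)-\E\psi(G)=\sum_{\alpha\ne0}f_\alpha\mathrm{He}_\alpha(Z).
\]
For an independent copy $Z''$ of $Z$, we have $\|f\|_2^2=\frac12\E\|G(Z)-G(Z'')\|$.

Let $f_{\rm lo}$ collect the terms with $|\alpha|\le k$ and $\omega_\alpha\le1/(4k)$, and let $f_{\rm hi}=f-f_{\rm lo}$. Apply Lemma~\ref{lem:reveal} to each coordinate and each degree of $f_{\rm lo}$. The triangle inequality and Cauchy--Schwarz over the $k$ degrees give $\|\E[f_{\rm lo}\mid\cD]\|_2\le\frac12\|f\|_2$. So $\|\E[f\mid\cD]\|_2^2\le\frac12\|f\|_2^2+2\|f_{\rm hi}\|_2^2$. Since $A_t$ is determined by $\cD$ and $\cA$,
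\begin{equation}\label{eq:pred}
\E\|\tilde A_t-G\|=\|\psi(\tilde A_t)-\psi(G)\|_2^2\ge\|f\|_2^2-\|\E[f\mid\cD]\|_2^2\ge\tfrac14\E\|G(Z)-G(Z'')\|-2\|f_{\rm hi}\|_2^2.
\end{equation}

\textbf{Step 2 (The high part):} Let $M=I/k+4kD$ and $\Omega=\arccos(e^{-M})$. Since $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, we have $\Omega^2\preceq2M$. For an independent standard Gaussian vector $\zeta$, let $Z_s=\cos(s\Omega)Z+\sin(s\Omega)\zeta$. Mehler's formula gives
\[
\E\|G(Z_0)-G(Z_1)\|=2\sum_\alpha\big(1-e^{-|\alpha|/k-4k\omega_\alpha}\big)\|f_\alpha\|^2\ge\|f_{\rm hi}\|_2^2.
\]
From here on, expectations also average over $\cA\sim P$. For each $s$, the vector $Z_s$ is standard Gaussian and independent of its derivative $\dot Z_s\sim N(0,\Omega^2)$. The Hessian $\Lambda=\nabla^2s_\tau(Z_s)$ satisfies $\Lambda^2\preceq(\tr\Lambda)\Lambda$. Thus
\[
\E\|\Lambda\dot Z_s\|\le\E\sqrt{\tr(\Lambda^2\Omega^2)}\le\sqrt{\E\tr\Lambda\cdot\E\tr(\Lambda\Omega^2)}.
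\]
Integrate over $s\in[0,1]$ and let $\tau\to\infty$, using \eqref{eq:soft}:
\[
\E\|G(Z_0)-G(Z_1)\|\le\sqrt{\Psi\big(2\Psi/k+8k\tr(HD)\big)}\le\frac{2\Psi}{\sqrt k}\le\frac\Psi{20z}.
\]

\textbf{Step 3 (Conclusion):} We have $\Psi=\E\ip{G(Z)-G(Z'')}{Z}$. So \eqref{eq:maximal} gives $z\,\E\|G(Z)-G(Z'')\|\ge0.99\Psi$. Averaging \eqref{eq:pred} over $\cA$ yields $z\,\E\|\tilde A_t-G\|\ge0.14\Psi$. Lemma~\ref{lem:margin} then gives $300z^2\,\E\Delta_{\theta'}(A_t)\ge0.12\Psi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

\textbf{Step 1 (Regret):} Let $m=\max\{1,\lfloor n/(112k^2)\rfloor\}$, with $k$ as in Lemma~\ref{lem:round}. We claim that
\[
\E R_m(\theta')\ge\frac{m\Psi}{2500z^2}.
\]
If $m=1$, this is Lemma~\ref{lem:round} with $D=0$. Otherwise suppose that it fails. Let $\bar\pi$ be the average design of the first $m$ rounds, averaged also over $\theta'$. Lemma~\ref{lem:margin} gives $\Delta_\theta(\bar\pi)\le3\Psi$. By \eqref{eq:D} and Lemma~\ref{lem:opt}, each round $t\le m$ has
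\[
\tr(HD)\le m\tr(H\tilde V(\bar\pi))\le\frac{28m\Psi}n\le\frac\Psi{4k^2}.
\]
Lemma~\ref{lem:round} then applies in all $m$ rounds, a contradiction. Since $m\ge n/(224k^2)$ and $\Psi\ge\phi/5$, the claim gives $\E R_n(\theta')\ge cn\phi/L^3$.

\textbf{Step 2 (Nearby instances):} Let $\alpha=301z^2$. Applying Lemma~\ref{lem:margin} to the maximizing action gives
\[
\E\max_a\{\Delta_\theta(a)-\alpha\Delta_{\theta'}(a)\}\le2\Psi.
\]
In the other direction,
\[
\Delta_{\theta'}(a)-2\Delta_\theta(a)=\max_b\{\ip{\tilde b}Z-\Delta_\theta(b)\}+\big(\ip{\tilde a}{-Z}-\Delta_\theta(a)\big),
\]
and its maximum over $a$ has mean $2F\le2\Psi$. Both maxima are nonnegative, so $\E\rho_\alpha(\theta,\theta')\le4\Psi$. Lemma~\ref{lem:stab} now gives
\begin{equation}\label{eq:local}
\E\Phi_n(\theta')\le\alpha^3\Phi_n(\theta)+12n\Psi.
\end{equation}

\textbf{Step 3 (Bounding $\Psi$):} Take any $W'\succ0$ and put $\varrho=\E\max_{a,b}\|a-b\|_{W'^{-1}}$. In the definition of $F(W')$, subtract from each action an optimal action for $\theta$, which leaves the mean unchanged. The Gaussian tail bound gives
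\[
F(W')\le U_\theta(W'/z^2)+Ke^{-z^2/2}\varrho.
\]
Also $z\varrho\le U_\theta(W'/z^2)+2$. Hence $F(W')\le2U_\theta(W'/z^2)+1/n$.

Apply this to $W'=W(\pi)\succeq\frac n4V(\pi)$ and use the optimality of $\hat\pi$. We obtain $F\le2\phi_{n/(4z^2)}(\theta)+1/n$. Since $\Phi_n(\theta)\ge1$, this implies $nF\le9z^2\Phi_n(\theta)$. By Lemma~\ref{lem:margin}, $n\Psi\le Cz^4\Phi_n(\theta)$. Substituting into \eqref{eq:local} completes the proof. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:minimax}}

The upper bound is Theorem~\ref{thm:main}(a) with $\delta=1/\max\{n,K,d,256\}$.

For the lower bound, fix $\theta_0\in\Theta$ and $t\le n$, and let $x=t\phi_t(\theta_0)$. We may assume that $x\ge C_1\kappa L$ for a large universal constant $C_1$, since otherwise $cx/L^3-C\kappa\le0$. By \eqref{eq:crude}, $x\le2t+\kappa$, and so $t\ge x/3$.

Let $\theta=\theta_0/2$ and $m=\lceil t\rceil\le\min\{n,4t\}$. The definitions give $\phi_{4t}(\theta)=\phi_t(\theta_0)/2$. Hence $m\phi_m(\theta)\ge x/2$ and $m\min\{1,\phi_m(\theta)\}\ge x/3$. Theorem~\ref{thm:all} at horizon $m$ gives a centered Gaussian vector $h$ such that every algorithm has $\E R_m(\theta+h)\ge cx/L^3$.

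Each $\ip{a-b}h$ has variance at most $96\kappa/x\le96/(C_1L)$. For large enough $C_1$, Jensen's inequality and a sum over pairs give $\E(\|h\|_P-\frac14)_+\le1/(4n)$. If $\theta+h\notin\Theta$, then $\|h\|_P>1/2$ and
\[
R_m(\theta+h)\le n\big(\tfrac12+\|h\|_P\big)\le4n\big(\|h\|_P-\tfrac14\big).
\]
So parameters outside $\Theta$ contribute at most one to the mean, and $\sup_{\Theta}R_n\ge cx/L^3-1$. Take the supremum over $\theta_0$ and $t$. \hfill$\blacksquare$

\section{Table of Notations}

\begin{center}
\begin{tabular}{|l|l|}\hline
\textbf{Notation} & \textbf{Meaning}\\\hline
$P$, $K$, $d$, $n$ & Action set distribution, maximum set size, dimension, horizon\\\hline
$V(\pi)$, $\Delta_\theta(\pi)$ & Information and regret per round of design $\pi$\\\hline
$\pi_0$, $\kappa$ & Start-up design and its largest leverage\\\hline
$U_\theta(W)$ & Uncertainty that affects decisions, given information $W$\\\hline
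$J_\theta$, $\phi_t$, $\Phi_n$ & Penalized objective, its infimum, and $\sup_{t\le n}t\phi_t$\\\hline
$R_n$, $Q_n$, $\lambda$ & Regret, certified model error, and the weight of the latter\\\hline
$c^*$, $\chi$ & Graves--Lai constant, indicator that there is no intercept\\\hline
$\ell$, $L$ & $\log(1/\delta)$, $\log(Kdn)$\\\hline
\end{tabular}
\end{center}

\end{document}
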